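\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\yJ}{\boldsymbol{y}_{Jt}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{\bf A Dimension-Free Bernstein-von Mises Theorem\\ for Synthetic Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bayesian synthetic controls give a posterior distribution for the effect of an intervention on a single unit. The existing argument for reading their credible intervals as confidence intervals requires a Gaussian one-factor model, a small donor pool and a prior centered at the right weights. In this paper, we remove these requirements. We allow any number of donors, non-Gaussian shocks, non-stationary factors, any log-concave prior on the weights, and a treated unit outside the convex hull of the donors. Under a prior mass condition, whenever the pre-treatment fit is imperfect the posterior of the treatment effect is close in total variation to a normal law whose variance is the true out-of-sample risk of the Bayes estimator. This holds even if the weights overfit, the prior is never dominated and the noise variance is estimated inconsistently. We derive the limiting coverage of credible intervals, which is nominal when the factors are independent over time. For Gaussian panels and the uniform prior on the simplex, we show that the approximation holds uniformly over all covariance matrices if and only if the number of pre-treatment periods minus the number of donors diverges.
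\end{abstract}

\section{Introduction}

A synthetic control (\citet{abadie2003}, \citet{abadie2010}) predicts the untreated path of one unit by a weighted average of $J$ donor units, with weights fitted on $T_0$ pre-treatment periods. Measuring the error of this prediction is hard. The donor pool is often as large as the sample, so the pre-treatment fit can understate the error. The simplex constraint binds, so the weights have a non-standard distribution. Moreover, no weighted average need reproduce the treated unit.

Several approaches have been developed. First, there are permutation and conformal tests (\citet{abadie2010}, \citet{cwz2021}) and prediction intervals based on concentration bounds (\citet{cattaneo2021}). Second, large sample results are available for a fixed donor pool (\citet{li2020}, \citet{fermanpinto2021}). They are also available for a growing pool when some weights approximately recover the treated unit's factor loadings (\citet{ferman2021}, \citet{hirshberg2021}, \citet{imbens2023}). Third, Bayesian methods report a posterior for the missing outcomes (\citet{brodersen2015}, \citet{kim2020}, \citet{pang2022}). Recent versions add donor selection (\citet{xu2025}, \citet{lee2026}). The latter paper proves that the donor set is recovered in a correctly specified model.

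\citet{mv2022} ask whether the Bayesian answer is also a frequentist one, and give a Bernstein-von Mises (BvM) style result. They assume one Gaussian factor, $J^2\log J=o(T_0)$, a Gaussian prior whose mean recovers the treated unit's loading, and a working noise variance that converges to the true one. Their \textit{bsynth} package instead places a uniform prior on the simplex and learns the noise variance. Their simulations suggest that the two kinds of inference agree well outside these assumptions. We therefore ask: \textit{what does the posterior of a Bayesian synthetic control measure when the donor pool is large and the model is wrong?}

Our first contribution is an answer that places no restriction on $J$. The posterior of the treatment effect is asymptotically normal, and its variance is the out-of-sample risk of the posterior mean weights (Theorem \ref{thm_bvm}). The main condition can be checked in the data: the posterior of the noise variance must not collapse to zero. It holds whenever the pre-treatment error of the standard synthetic control is bounded away from zero. The theorem covers the baseline \textit{bsynth} priors and yields a formula for the coverage of credible intervals (Corollary \ref{cor_cov}). In the Gaussian factor model with bounded loadings, it gives exact asymptotic coverage when $\log J=o(T_0)$, with no convex recovery condition.

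The mechanism differs from that of the classical BvM theorem, in which the likelihood overwhelms the prior, and which generally gives the wrong variance under misspecification (\citet{kleijn2012}). Here the prior may matter in the limit, and the noise variance may be underestimated by a constant factor. We show that the posterior uncertainty about the weights makes up the difference exactly.

Our second contribution is a sharp threshold. For Gaussian panels and the uniform prior on the simplex, the BvM approximation holds uniformly over all covariance matrices if and only if $T_0-J\to\infty$ (Theorem \ref{thm_sharp}). No condition on the fit, the loadings or the signal-to-noise ratio is needed.

The proof of Theorem \ref{thm_bvm} uses the cavity method for log-concave measures, which goes back to \citet{shcherbina2003} and \citet{talagrand2011}; see also \citet{barbier2022}. The closest work outside the synthetic control literature computes limits of high-dimensional posteriors for particular designs and priors (\citet{barbier2021}, \citet{clarte2023}, \citet{leedeb2025}). For Gaussian priors, the equation that determines the noise variance appears in \citet{mackay1992}. We do not assume that the prior is a product measure or that any limit of the design exists, and we do not compute the risk. We show that the posterior variance tracks it.

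Section 2 introduces the factor model and the frequentist risk. Section 3 describes the Bayesian model and states the results. Section 4 concludes. All proofs are in the appendix.

\section{The Frequentist Synthetic Control}

\subsection{One treated unit}

We observe units $i=1,\dots,J+1$ in periods $t=1,\dots,T$. Unit 1 is treated after period $T_0$, and the other units are never treated. Write $\yJ=(Y_{2t}(0),\dots,Y_{J+1,t}(0))'$ for the donor outcomes and $\tau_{1t}=Y_{1t}(1)-Y_{1t}(0)$ for the treatment effects. Our target is
\[
\tau=\sum_{t>T_0}\omega_t\tau_{1t},\qquad \sum_{t>T_0}\omega_t^2=1,
\]
for non-random $\omega_t$. This covers the effect in one period and, after rescaling, the average effect. The pre-treatment mean squared error of a weight vector $\w=(w_2,\dots,w_{J+1})'$ is
\[
\hat R(\w)=\frac1{T_0}\sum_{t\le T_0}\big(Y_{1t}(0)-\yJ'\w\big)^2 .
\]
The standard synthetic control based on pre-treatment outcomes minimizes $\hat R$ over the simplex $\Delta^J=\{\w\ge0:\sum_jw_j=1\}$.

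\subsection{Linear factor model}

Untreated outcomes are generated by
\[
Y_{it}(0)=\lambda_i'F_t+\gamma_i'\eta_t .
\]
Fix a constant $K$, and let $|\cdot|$ denote the Euclidean norm. We assume the following.

\begin{description}
\item[(A1) -- \textit{factors}.] The $F_t\in\R^p$ are non-random, $0\le p\le K$, and
\[
\frac1{T_0}\sum_{t\le T_0}F_tF_t'=I_p,\qquad \frac1{T_0}\sum_{t\le T_0}|F_t|^4\le K .
\]
\item[(A2) -- \textit{shocks}.] (a) The vectors $\eta_t$ have any finite dimension. Their coordinates $\eta_{tl}$ are independent over $t$ and $l$, with mean zero, variance one, fourth moments at most $K$ and densities at most $K$.

(b) The treated unit has a shock of its own: $\gamma_{11}=\sigma_\epsilon\ge1/K$ and $\gamma_{j1}=0$ for $j\ge2$.
\end{description}

The first equation in \textbf{A1} is a normalization, since the loadings are unrestricted. Unit fixed effects, polynomial trends and seasonal terms are allowed. Serially dependent random factors that are independent of the shocks are handled by conditioning on their path. The vector $\eta_t$ holds the idiosyncratic shocks and any number of further factors that are independent over time. The model of \citet{mv2022} has $p=0$ and Gaussian $\eta_t$, one coordinate of which is the common factor.

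\subsection{Risk and estimation error}

Define the imbalances $b(\w)=\lambda_1-\sum_jw_j\lambda_j$ and $g(\w)=\gamma_1-\sum_jw_j\gamma_j$. The \textit{risk} of $\w$ is
\[
R(\w)=|b(\w)|^2+|g(\w)|^2 .
\]
For non-random weights, $R(\w)=\E\hat R(\w)$. For fitted weights, $R(\w)$ is the mean squared error they would have on a new draw of the shocks, and it can be much larger than $\hat R(\w)$. The estimator $\hat\tau(\w)=\sum_{t>T_0}\omega_t(Y_{1t}(1)-\yJ'\w)$ has error
\begin{equation}\label{eq_error}
\hat\tau(\w)-\tau=f'b(\w)+\sum_{t>T_0}\omega_t\,\eta_t'g(\w),\qquad f=\sum_{t>T_0}\omega_tF_t .
\end{equation}
Suppose $p=0$ and $\w$ depends only on the pre-treatment data. Then, given those data, the error has mean zero and variance $R(\w)$. Frequentist inference thus requires the risk of the fitted weights, which is not observed.

\section{The Bayesian Synthetic Control}

\subsection{Bayesian Model}

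The researcher uses the working model
\[
Y_{1t}(0)\mid \yJ,\w,\sigma\ \sim\ N(\yJ'\w,\sigma^2)\quad\text{independently over }t,
\]
with independent priors $\w\sim\pi$ and $\sigma^2\sim h$. This model need not be correct. Let $\Pi$ be the posterior given the pre-treatment data, let $\bar\w$ be the posterior mean of $\w$, and put $\hat\tau=\hat\tau(\bar\w)$. Imputing the missing outcomes from the posterior predictive distribution gives the posterior $Q$ of the treatment effect. It is the law of $\hat\tau(\w)-\sigma Z$, where $(\w,\sigma^2)\sim\Pi$ and $Z$ is an independent standard normal variable.

We impose three conditions on the priors.
\begin{description}
\item[(B1)] $\pi$ is a log-concave probability measure on $\R^J$, possibly supported on a lower-dimensional convex set.
\item[(B2)] $h$ is a fixed, positive and continuous probability density on $(0,\infty)$.
\item[(B3)] $\pi\{\w:R(\w)\le K\}\ge e^{-KT_0}$.
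\end{description}

Condition \textbf{B1} covers Dirichlet priors with parameters at least one, and Gaussian and Laplace priors. It also covers the hierarchical prior of \citet{mv2022}, which is Gaussian around a uniform point of the simplex. Condition \textbf{B2} covers the half-normal prior for $\sigma$ used in \textit{bsynth}. Condition \textbf{B3} asks for prior mass on weights of bounded risk, which need not be close to optimal. If the outcomes have uniformly bounded second moments, it holds for every prior on the simplex once $K$ is large enough.

For $c>0$, define the observable event
\[
\mathcal E_c=\big\{\Pi(\sigma^2<c)\le1/T_0\big\},
\]
on which the posterior does not regard the fit as noiseless. Let $\hat R_{\min}$ be the infimum of $\hat R$ over the support of $\pi$. For a Dirichlet prior, this is the pre-treatment error of the standard synthetic control.

All limits are taken as $T_0\to\infty$. Everything except $K$, $h$ and $c$ may change with $T_0$, including $J$, $\pi$ and the loadings.

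\begin{lemma}[Imperfect fit]\label{lem_fit}
Under \textbf{A1-A2} and \textbf{B1-B3} the following hold.
\begin{enumerate}
\item For all large $T_0$, $\hat R_{\min}\ge2c$ implies $\mathcal E_c$.
\item If $J\le(1-\delta)T_0$ for a fixed $\delta>0$, then $\hat R_{\min}\ge\delta\sigma_\epsilon^2-o_p(1)$.
\item Suppose $p=0$, the shocks are Gaussian, $\max_i|\gamma_i|\le K$, $\pi(\Delta^J)=1$ and $\log J=o(T_0)$. Then $\hat R_{\min}\ge\sigma_\epsilon^2-o_p(1)$.
\end{enumerate}
\end{lemma}

In cases 2 and 3, $\mathcal E_c$ therefore has probability tending to one for small $c$.

\subsection{Bernstein-von Mises Result}

\begin{theorem}[Dimension-free BvM]\label{thm_bvm}
Suppose \textbf{A1-A2} and \textbf{B1-B3} hold and $|f|\le K$. Then, for every $c>0$ and every sequence $J=J(T_0)$,
\[
\mathbf 1_{\mathcal E_c}\,\big\|Q-N\big(\hat\tau,R(\bar\w)\big)\big\|_{TV}\ \overset{p}{\to}\ 0 .
\]
The same holds jointly for any fixed number $q$ of targets that involve disjoint sets of periods, with covariance matrix $R(\bar\w)I_q$.
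\end{theorem}

The distribution $Q$ is computed from the data alone, whereas $R(\bar\w)$ depends on the unknown loadings. When $p=0$ and the shocks are Gaussian, \eqref{eq_error} shows that $N(0,R(\bar\w))$ is the exact sampling distribution of $\hat\tau-\tau$ given the pre-treatment data. The centered posterior and the sampling distribution then merge in total variation. The relevant sampling distribution is that of the Bayes estimator. With many donors, this estimator need not be close to the least squares synthetic control.

The idea of the proof is as follows. Fix $\sigma^2=v$ and leave one period out. Under the resulting posterior, the residual of that period is approximately $N(e,V)$. Here $e$ is the prediction error of the posterior mean, whose mean square is the risk $R$, and $V$ reflects uncertainty about the weights. The predictive variance is $v+V$. Putting the period back gives its residual mean $\kappa e$ and variance $v(1-\kappa)$, where $\kappa=v/(v+V)$. Averaging over periods,
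\begin{equation}\label{eq_key}
\E_\Pi\big[\hat R(\w)\mid\sigma^2=v\big]-v\ \approx\ \kappa^2\,\{R-(v+V)\}.
\end{equation}
The posterior of $\sigma^2$ concentrates where the left side vanishes, and there $v+V=R$. Most of the work goes into justifying \eqref{eq_key} at a data-dependent $v$, and into ruling out a posterior that is split between several solutions.

A conjugate example shows the cancellation, and also why $\mathcal E_c$ is needed. Let all outcomes be independent $N(0,1)$, let $\pi=N(0,aI_J/J)$, and let $J/T_0\to\infty$. The donors' $T_0\times T_0$ Gram matrix divided by $J$ tends to the identity in operator norm, so $V\to a$ and $R(\bar\w)\to1$. If $a<1$, the posterior of $\sigma^2$ concentrates at $1-a$ and $\hat R(\bar\w)\to(1-a)^2$. Both understate the true noise variance, yet the predictive variance tends to $(1-a)+a=1$. If $a>1$, the posterior of $\sigma^2$ collapses to zero and the predictive variance tends to $a$, which exceeds the risk.

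\subsection{Coverage of Credible Intervals}

Let $\bar b=b(\bar\w)$ and $\bar g=g(\bar\w)$. Let $\Phi$ be the standard normal distribution function and put $z=\Phi^{-1}(1-\alpha/2)$.

\begin{corollary}[Coverage]\label{cor_cov}
Under the conditions of Theorem \ref{thm_bvm}, suppose that the shocks are Gaussian or that $\max_t|\omega_t|\to0$. On $\mathcal E_c$, the probability that the equal-tailed $1-\alpha$ credible interval contains $\tau$, given the pre-treatment data, is $\mathcal C+o_p(1)$, where
\[
\mathcal C=\Phi\left(\frac{z\sqrt{R(\bar\w)}-f'\bar b}{|\bar g|}\right)+\Phi\left(\frac{z\sqrt{R(\bar\w)}+f'\bar b}{|\bar g|}\right)-1 .
\]
Furthermore:
\begin{enumerate}
\item If $p=0$, then $\mathcal C=1-\alpha$.
\item If $|f|\le1$ and $z\ge\sqrt3$, then $\mathcal C\ge1-\alpha$.
\item If $|f|<z$, then $\mathcal C\ge2\Phi(\sqrt{z^2-|f|^2})-1$.
\end{enumerate}
\end{corollary}

Statement 1 gives exact asymptotic coverage without any condition that the donors recover the treated unit. For average effects over many periods, it does not require Gaussian data either.

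Statements 2 and 3 concern persistent or non-stationary factors. The posterior treats the imbalance $\bar b$ as noise and widens the interval accordingly. At the 95\% level, this is enough whenever the post-treatment factor value $f$ has norm at most one in the pre-treatment normalization. Some restriction on $f$ is necessary. If $|f|>z$, take $J=1$, $w_2=1$, and let $\lambda_1-\lambda_2$ be a large multiple of $f$. Then $\mathcal C$ is as close to zero as we wish.

\subsection{A Sharp Threshold for Gaussian Panels}

Theorem \ref{thm_bvm} leaves out panels in which the fit is almost perfect. It also leaves out panels whose donors vary so much that \textbf{B3} fails. We now ask how large the donor pool can be if nothing is assumed about the covariance structure.

Let the vectors $(Y_{1t}(0),\yJ')'$ be independent $N(0,\Sigma)$. Let $\mathcal S_J$ be the set of all covariance matrices under which $Y_{1t}(0)$ has positive variance given the donors. The risk is $R(\w)=(1,-\w')\Sigma(1,-\w')'$. We use the uniform prior on $\Delta^J$. Since the scale of $\Sigma$ is arbitrary, we use the flat prior $h\equiv1$ for $\sigma^2$. The posterior is almost surely proper for $T_0\ge3$. The target is $\tau=\tau_{1,T_0+1}$.

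\begin{theorem}[Uniform BvM]\label{thm_sharp}
As $T_0\to\infty$,
\[
\sup_{\Sigma\in\mathcal S_J}\E_\Sigma\big\|Q-N\big(\hat\tau,R(\bar\w)\big)\big\|_{TV}\to0
\qquad\text{if and only if}\qquad T_0-J\to\infty .
\]
\end{theorem}

Hence, if $T_0-J\to\infty$, credible intervals have exact asymptotic coverage uniformly over $\mathcal S_J$. This includes any number of factors of any strength. The best linear predictor may lie inside the simplex, at a vertex, or far outside it. In particular, the theorem covers sparse weights, whose own posterior is not asymptotically normal.

\section{Conclusion}

This paper shows that a Bayesian synthetic control that learns its noise variance also learns its own out-of-sample risk. The result holds for any number of donors and for non-Gaussian shocks, provided the posterior does not treat the pre-treatment fit as perfect. It gives the limiting coverage of credible intervals. Under our assumptions, undercoverage for Gaussian panels or long averages can only come from imbalance on factors that take large values after the intervention. For Gaussian panels and the uniform prior, $T_0-J\to\infty$ is the exact condition for a BvM theorem that is uniform over covariance structures.

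We have not treated serially correlated idiosyncratic shocks, the Gaussian process term and random predictor weights available in \textit{bsynth}, or priors that are not log-concave. The results give no rate of convergence. These questions are left for future work.

\newpage
\centerline{\Large\bf Appendix}
\setcounter{section}{0}\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{A.\arabic{lemma}}

\section{Notation and Auxiliary Results}

Write $v=\sigma^2$, and let $\varphi_v$ be the $N(0,v)$ density. For a matrix, $|\cdot|$ is the Frobenius norm. The integral of $\psi$ against a measure $\mu$ is written $\mu\psi$ or $\mu(\psi)$. The letter $L$ denotes constants that depend only on $K$, $h$ and $c$, and may change from line to line. Except in the last section, $n=T_0$.

We use four published results.
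\begin{description}
\item[(R1)] If a probability measure on $\R^n$ is proportional to $e^{-|r|^2/2v}$ times a log-concave measure, then $\Var\psi\le v\,\E|\nabla\psi|^2$ (\citet{bl1976}).
\item[(R2)] A log-concave probability measure with covariance matrix $C$ satisfies $\Var\psi\le L\,|C|\,\E|\nabla\psi|^2$, with $L$ universal (\citet{lv2024}, combined with Cheeger's inequality).
\item[(R3)] If independent variables have densities at most $K$, any linear combination with a unit coefficient vector has density at most $\sqrt2K$ (\citet{rv2015}).
\item[(R4)] Let $\psi(x,w)>0$ be jointly convex, with $w$ in a compact convex set of dimension $d$. If $\beta>d$, then $x\mapsto(\int\psi(x,w)^{-\beta}dw)^{-1/(\beta-d)}$ is convex (\citet{borell1975}, \citet{bl1976}).
\end{description}
We also use that affine images of log-concave measures are log-concave, and that log-concave variables have kurtosis bounded by a universal constant.

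Put $\theta=\theta(\w)=(b(\w)',g(\w)')'$ and $\xi_t=(F_t',\eta_t')'$. Then $R(\w)=|\theta|^2$, and the residual in period $t$ is $r_t=\xi_t'\theta$. Let $r=(r_1,\dots,r_n)'$. We regard $\pi$ as a log-concave law for $\theta$. For $P\subset\{1,\dots,n\}$, define the log-concave probability measure
\[
\mu_v^P(d\theta)\ \propto\ \exp\Big(-\frac1{2v}\sum_{t\le n,\ t\notin P}r_t^2\Big)\,\pi(d\theta),
\]
and write $\mu_v=\mu_v^\emptyset$. For a non-random matrix $D=(D_F,D_\eta)$, \textbf{A2} gives
\begin{equation}\label{a_mom}
\E|D\xi_t|^2=|D_FF_t|^2+|D_\eta|^2,\qquad \E|D\xi_t|^4\le L\,(\E|D\xi_t|^2)^2 .
\end{equation}

The first lemma adapts the second moment argument of \citet{df1984}.

\begin{lemma}[Projections]\label{lem_proj}
Consider a sequence of log-concave laws $\mu$ for $\theta=(b,g)$, with mean $a$ and covariance $C$, such that $V=\tr C=O(1)$ and $|C|\to0$. Let $\xi^{(i)}=(f^{(i)},\eta^{(i)})$ for $i\le q$, where $q$ is fixed and the $f^{(i)}$ are non-random and bounded. Suppose all coordinates of all the $\eta^{(i)}$ are independent, with mean zero, variance one and uniformly bounded fourth moments. Then, given the $\xi^{(i)}$, the law under $\mu$ of $(\xi^{(i)\prime}(\theta-a))_{i\le q}$ is within $o_p(1)$ of $N(0,VI_q)$ in the bounded Lipschitz metric.
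\end{lemma}

\noindent\textit{Proof.} The block $b$ has bounded dimension, so its total variance tends to zero and it can be ignored. Let $d$ and $\tilde d$ be independent draws of $g-\mu(g)$. Then
\[
\E(d'\tilde d)^2\le|C|^2,\qquad \E\sum_ld_l^4\le L|C|^2,\qquad \Var|d|^2\le L|C|V .
\]
The second bound uses the kurtosis bound and the third uses (R2). All three tend to zero. By Lyapunov's theorem given $(d,\tilde d)$, the vector $(\eta^{(i)\prime}d,\eta^{(i)\prime}\tilde d)_{i\le q}$ is asymptotically $N(0,VI_{2q})$.

Let $\chi(x)$ be the characteristic function of $(\eta^{(i)\prime}d)_{i\le q}$ given the $\eta^{(i)}$. It follows that $\E\chi(x)=e^{-V|x|^2/2}+o(1)$ and $\E|\chi(x)|^2=e^{-V|x|^2}+o(1)$. Thus $\chi(x)-e^{-V|x|^2/2}\to0$ in $L^2$ for every $x$, which gives the claim. \hfill$\square$

\medskip
By a subsequence argument, the lemma also applies to random $\mu$ and $f^{(i)}$ that are independent of the $\eta^{(i)}$ and satisfy its conditions in probability.

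\begin{lemma}[A priori bounds]\label{lem_apriori}
There are constants $\bar v>c$ and $L_0$ such that, with probability tending to one,
\[
\Pi(v>\bar v)\le e^{-n},\qquad \Pi|\theta|^4\le L_0,\qquad \mu_v^P|\theta|^4\le L_0,\qquad \mu_v|r|^2\le L_0n
\]
for all $v\in I:=[c,\bar v]$ and all $P$ with at most two elements.
\end{lemma}

\noindent\textit{Proof.} Let $\pi_0$ be $\pi$ conditioned on $|\theta|^2\le K$. The variables $\pi_0(r_t^2)$ are independent. Their means average at most $K$, and their second moments average at most $L$. So $\pi_0|r|^2\le(K+1)n$ with probability tending to one. Jensen's inequality and \textbf{B3} then give $\int e^{-|r|^2/2c}d\pi\ge e^{-Ln}$.

This bounds below the normalizing constant of every $\mu_v^P$ with $v\ge c$. Integrating over $v\in[c,c+1]$ gives a bound of the same form for $\Pi$. The likelihood is at most $v^{-n/2}$, so the first claim holds for large $\bar v$. The last claim follows from $\mu_v(|r|^2>x)\le e^{Ln-x/2\bar v}$.

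For the other two claims, write $r_t=\sigma_\epsilon\eta_{t1}+\tilde r_t$. Since $\eta_{t1}$ has a bounded density, for every fixed $\theta$ and every $v>0$,
\[
\E\big[e^{-\eta_{t1}^2}\varphi_v(r_t)\big]\le L\,\E\varphi_{v+\sigma_\epsilon^2/2}(\tilde r_t)\le L\,\E(1+|\tilde r_t|)^{-1}.
\]
Let $N=|\theta|$ be large, and let $\tilde g$ be $g$ without its first coordinate. Note that $\sigma_\epsilon^2\le K$ by \textbf{B3}. There are two cases.
\begin{itemize}
\item If $|\tilde g|\ge\sqrt N$, (R3) gives $\Pb(|\tilde r_t|\le N^{1/4})\le LN^{-1/4}$ for all $t$.
\item Otherwise $|b|\ge N/2$. By \textbf{A1} and the Paley-Zygmund inequality, $|F_t'b|\ge N/4$ in at least $n/L$ periods. In these periods, Chebyshev's inequality gives $\Pb(|\tilde r_t|\le N^{1/4})\le L/N$.
\end{itemize}
In both cases $\E(1+|\tilde r_t|)^{-1}\le LN^{-1/4}$ in at least $n/L$ periods. Hence, for large $n$,
\[
\E\prod_{t\notin P}e^{-\eta_{t1}^2}\varphi_v(r_t)\le L^nN^{-n/L}.
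\]
Multiply by $N^4$ and integrate against $\pi$ over $\{|\theta|>N_0\}$. Then integrate $v$ against either $h$ or the point mass at $\bar v$, and sum over $P$. For any prescribed $A$, the result is at most $e^{-An}$ if $N_0$ is large enough.

With probability tending to one, $\prod_{t\le n}e^{-\eta_{t1}^2}\ge e^{-2n}$. Also, $e^{-r_t^2/2v}\le L\varphi_{\bar v}(r_t)$ for $v\in I$. Markov's inequality and the bounds on the normalizing constants now show that, with probability tending to one, $\{|\theta|>N_0\}$ contributes at most one to each fourth moment. \hfill$\square$

\section{Proof of Theorem \ref{thm_bvm}}

Let $\nu$ be the posterior of $v$ conditioned on $v\in I$. Let $a_v$ and $C_v$ be the mean and covariance of $\mu_v$, and put
\[
S_v=v+\tr C_v,\qquad \kappa_v=v/S_v .
\]
A superscript $t$ means that an object is computed without period $t$. The symbol $\E_t$ denotes integration over $\eta_t$ alone, with $v$ held fixed. By Lemma \ref{lem_apriori}, with probability tending to one, $|a_v|$, $S_v$, $1/\kappa_v$ and their leave-out versions are bounded uniformly on $I$. Let $G_t$ be the event $\{\sup_{v\in I}\mu_v^t|\theta|^4\le L_0\}$, which does not depend on $\eta_t$. The event $\mathcal E_c$ is used only in Step 7.

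\paragraph{Step 1: leaving out a random period.}
From now on, $t$ is drawn uniformly from $\{1,\dots,n\}$, independently of the data, and $u$ is a summation index over periods. By \textbf{A1}, $F_t=O_p(1)$. With $Z_v=\mu_v^t(\varphi_v(r_t))\le L$, we have
\[
\frac{d\mu_v}{d\mu_v^t}=\frac{\varphi_v(r_t)}{Z_v},\qquad \frac{d\nu}{d\nu^t}(v)=\frac{Z_v}{\nu^t(Z)} .
\]
Suppose $v$ is fixed or drawn from $\nu^t$. Then $\eta_t$ is independent of $\mu_v^t$ given $t$, so $\mu_v^t(r_t^4)=O_p(1)$ by \eqref{a_mom}. Jensen's inequality gives $1/Z_v=O_p(1)$, and likewise $1/\nu^t(Z)=O_p(1)$.

The joint laws of the data, $t$ and $v$ under $v\sim\nu$ and under $v\sim\nu^t$ are therefore mutually contiguous. So \textit{$o_p$ and $O_p$ statements hold under one if and only if they hold under the other}. The same is true for two conditionally independent draws $v,v'$. We switch between the two laws because $v$ is independent of $t$ under $\nu$, and independent of $\eta_t$ under $\nu^t$. Call $v$ \textit{admissible} if it is a fixed point of $I$ or such a draw. We record three facts.

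(i) Let the matrix $D^t$ depend on $t$, on $(v,v')$ and on the periods other than $t$. Let $D$ depend only on $(v,v')$ and the data. Then
\begin{equation}\label{a_transfer}
D^t\xi_t=o_p(1)\ \text{ and }\ |D^t-D|=o_p(1)\quad\Longrightarrow\quad|D|=o_p(1).
\end{equation}
Indeed, under $\nu^t$, \eqref{a_mom} and the Paley-Zygmund inequality over $\eta_t$ give $|D_F^tF_t|^2+|D^t_\eta|^2=o_p(1)$. Hence $|D_FF_t|^2+|D_\eta|^2=o_p(1)$. Under $\nu$, \textbf{A1} and the same inequality over $t$ give $|D_F|=o_p(1)$.

(ii) Let $X_1,\dots,X_n$ be functions of $v$ and the data. If $X_t=o_p(1)$ and $n^{-1}\sum_uX_u^2=O_p(1)$, then $n^{-1}\sum_u|X_u|=o_p(1)$. This follows from the Cauchy-Schwarz inequality.

(iii) For admissible $v$,
\begin{equation}\label{a_ui}
\frac1n\sum_u\mu_v(r_u^4)=O_p(1).
\end{equation}
To see this, note that adding period $u$ tilts the joint law of $(\theta,v)$ by $e^{-U/2}$, where $U=r_u^2/v+\log(v/c)\ge0$. Such a tilt lowers the mean of $U^2$. Therefore $\int\mu_v(r_u^4)\,d\nu\le L+L\int\mu^u_v(r_u^4)\,d\nu^u$. On $G_u$, the $\E_u$-mean of the right side is at most $L(1+|F_u|^4)$. All the $G_u$ hold together with probability tending to one, so \eqref{a_ui} follows. The argument for fixed $v$ is the same.

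\paragraph{Step 2: no single period and no single direction matters.}
We claim that, for admissible $v$,
\begin{equation}\label{a_stab}
|a_v^t-a_v|+|C_v^t-C_v|+|S_v^t-S_v|=o_p(1),\qquad |C_v|=o_p(1).
\end{equation}
The law of $r$ under $\mu_v$ satisfies (R1). So if $\psi:\R\to\R$ is $\ell$-Lipschitz, then $\Var_{\mu_v}\sum_ux_u\psi(r_u)\le v\ell^2|x|^2$ for all $x\in\R^n$. For a scalar function $W(\theta)$, take $x_u=\Cov_{\mu_v}(W,\psi(r_u))$ and apply the Cauchy-Schwarz inequality. This gives
\begin{equation}\label{a_bessel}
\sum_u\big|\Cov_{\mu_v}(W,\psi(r_u))\big|^2\le v\ell^2\,\mu_v|W-\mu_vW|^2 .
\end{equation}
Summing over coordinates extends \eqref{a_bessel} to vector-valued $W$.

Let $W$ be $(\theta,\theta\theta',|\theta|^2)$ minus its $\mu_v$-mean. By Lemma \ref{lem_apriori}, $\mu_v|W|^2$ and $\mu_v^t|W|^2$ are $O_p(1)$. For $B\ge1$, let $\chi_B:\R\to[0,1]$ be Lipschitz, compactly supported and equal to one on $[-B,B]$. For $j\in\{0,1\}$, apply \eqref{a_bessel} with $\psi(x)=x^j\chi_B(x)e^{x^2/2v}$. Since $t$ is uniform, for each fixed $B$,
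\[
\mu_v^t\big(Wr_t^j\chi_B(r_t)\big)=\mu_v^t\big(e^{-r_t^2/2v}\big)\Cov_{\mu_v}(W,\psi(r_t))=O_p(n^{-1/2}).
\]
Removing $\chi_B$ changes the left side by at most $B^{-1}\{\mu_v^t|W|^2\,\mu_v^t(r_t^4)\}^{1/2}$. Letting $B\to\infty$, we get $\mu_v^t(W)=o_p(1)$ and $\mu_v^t(Wr_t)=o_p(1)$.

The first of these relations gives the first half of \eqref{a_stab}. The second gives
\[
C_v^t\xi_t=\mu_v^t\big((\theta-a_v)r_t\big)-(a_v^t-a_v)\mu_v^t(r_t)=o_p(1),
\]
and \eqref{a_transfer} yields $|C_v|=o_p(1)$.

\paragraph{Step 3: the residual of one period.}
Let $e_{tv}=\xi_t'a_v^t$ be the leave-one-out prediction error. By Step 2 and Lemma \ref{lem_proj}, the law of $r_t$ under $\mu_v^t$ is within $o_p(1)$ of $N(e_{tv},S_v-v)$. The functions $x^j\varphi_v(x)$, $j=0,1,2$, are bounded and Lipschitz, and $1/Z_v=O_p(1)$. A Gaussian calculation therefore gives, for admissible $v$,
\begin{equation}\label{a_cavity}
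\begin{gathered}
Z_v=\varphi_{S_v}(e_{tv})+o_p(1),\qquad \mu_v(r_t)=\kappa_ve_{tv}+o_p(1),\\
\Var_{\mu_v}(r_t)=v(1-\kappa_v)+o_p(1).
\end{gathered}
\end{equation}
Define $\mathcal V(v)=n^{-1}\sum_u\Var_{\mu_v}(r_u)$ and $\mathcal M(v)=n^{-1}|\mu_v(r)|^2$. By (ii) and (iii),
\begin{equation}\label{a_V}
\mathcal V(v)=v(1-\kappa_v)+o_p(1).
\end{equation}

\paragraph{Step 4: a law of large numbers at fixed $v$.}
Fix $v\in I$ and an integer $B\geq1$. Put
\[
x_{uv}=e_{uv}/\sqrt{S_v^u},\qquad \phi_B(x)=\min(x^2,B),\qquad \delta_{uv}=\E_u\phi_B(x_{uv})-\phi_B(x_{uv}).
\]
We show, by the argument of \citet{rw1978}, that
\begin{equation}\label{a_lln}
\frac1n\sum_u\delta_{uv}=o_p(1).
\end{equation}
Draw a pair $u\ne t$ uniformly, and let $\delta_{uv}^t$ be $\delta_{uv}$ computed without period $t$. The proof of the first half of \eqref{a_stab} applies to the sample without period $u$, because Lemma \ref{lem_apriori} allows two omitted periods. So $a_v^{\{u,t\}}-a_v^u$ and $S_v^{\{u,t\}}-S_v^u$ are $o_p(1)$. These differences do not involve $\eta_u$, and $\phi_B$ is bounded and Lipschitz. Hence $\E|\delta_{uv}-\delta_{uv}^t|\to0$.

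Also, $\E[\delta_{uv}^t\delta_{tv}]=0$, because $\delta_{uv}^t$ does not involve $\eta_t$ and $\E_t\delta_{tv}=0$. Thus $\E[\delta_{uv}\delta_{tv}]\to0$, which proves \eqref{a_lln} in $L^2$.

We evaluate both parts of \eqref{a_lln}. By \eqref{a_stab} and \eqref{a_cavity}, $x_{tv}=\sqrt{S_v}\,\mu_v(r_t)/v+o_p(1)$. With \eqref{a_ui}, this gives
\[
\frac1n\sum_u\phi_B(x_{uv})=\frac{S_v}{v^2}\mathcal M(v)+o_p(1)+\frac{O_p(1)}B .
\]
By \eqref{a_mom}, \eqref{a_stab}, (ii) and \textbf{A1},
\[
\frac1n\sum_u\E_u\phi_B(x_{uv})=\frac{|a_v|^2}{S_v}+o_p(1)+\frac{O_p(1)}B .
\]
The $O_p(1)$ terms are bounded uniformly in $B$. Letting $B\to\infty$,
\begin{equation}\label{a_M}
\mathcal M(v)=\kappa_v^2|a_v|^2+o_p(1).
\end{equation}

\paragraph{Step 5: from fixed $v$ to a posterior draw.}
For a function $\psi$ of $r$, we have $\partial_v\mu_v(\psi)=\Cov_{\mu_v}(\psi,|r|^2)/2v^2$. By (R1) and Lemma \ref{lem_apriori}, $\Var_{\mu_v}|r|^2\le Ln$ and $\Var_{\mu_v}(x'r)\le v|x|^2$. Hence, with probability tending to one, $\mu_v(r)/\sqrt n$, $\mathcal M(v)$ and $\mathcal V(v)$ are $L$-Lipschitz in $v\in I$.

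Choose non-random finite grids in $I$ whose mesh tends to zero slowly. If it does so slowly enough, \eqref{a_stab} and \eqref{a_cavity}--\eqref{a_M} hold uniformly over the grid, for each integer $B$. Draw $v$ from $\nu$, and let $[v]$ be the nearest grid point.

Equation \eqref{a_V} holds at both $v$ and $[v]$. So $\kappa_v-\kappa_{[v]}=o_p(1)$, and hence $S_v-S_{[v]}=o_p(1)$. The Lipschitz bound also gives $\mu_v(r_t)-\mu_{[v]}(r_t)=o_p(1)$. By \eqref{a_cavity}, $e_{tv}-e_{t[v]}=o_p(1)$, and by \eqref{a_transfer}, $a_v-a_{[v]}=o_p(1)$. It follows that \eqref{a_M} also holds for $v\sim\nu$. Adding \eqref{a_V} and using $v\kappa_v=\kappa_v^2S_v$, we obtain the precise form of \eqref{eq_key}:
\begin{equation}\label{a_key}
\mu_v(\hat R)-v=\kappa_v^2\big(|a_v|^2-S_v\big)+o_p(1),\qquad v\sim\nu .
\end{equation}

\paragraph{Step 6: all likely values of $v$ give the same predictor.}
We show that, for independent draws $v,v'$ from $\nu$,
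\begin{equation}\label{a_single}
a_v-a_{v'}=o_p(1).
\end{equation}
The idea is that a split posterior would move toward whichever value of $v$ fits period $t$ best. That would bias the leave-one-out errors, which \eqref{a_lln} rules out.

Define $X(v)=\frac12(\E_tx_{t[v]}^2-x_{t[v]}^2)$, and two probability measures on $I$:
\[
\rho(dv)\propto (S^t_{[v]})^{-1/2}\exp\big(-\tfrac12\E_tx_{t[v]}^2\big)\,\nu^t(dv),\qquad \tilde\nu(dv)=\frac{e^{X(v)}\rho(dv)}{\rho(e^X)} .
\]
The measure $\rho$ does not involve $\eta_t$. On $G_t$, the logarithm of $d\rho/d\nu^t$ is at most $L(1+|F_t|^2)$ in absolute value. So draws from $\rho$ and from $\nu^t$ are mutually contiguous.

The density of $\tilde\nu$ with respect to $\nu^t$ is proportional to $\varphi_{S^t_{[v]}}(e_{t[v]})$. This function is bounded, and it equals $Z_v+o_p(1)$ by Steps 2, 3 and 5. Since $1/\nu^t(Z)=O_p(1)$, we get $\|\tilde\nu-\nu\|_{TV}=o_p(1)$.

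On $G_t$, the inequality $x^2-\phi_B(x)\le x^4/B$ gives $X(v)\le\frac12\delta_{t[v]}+L(1+|F_t|^4)/B$. Since $\delta_{t[v]}$ is bounded and $\nu$ does not depend on $t$,
\[
\E\big[\mathbf 1_{G_t}\tilde\nu(X)\big]\le\frac12\,\E\int\frac1n\sum_u\delta_{u[v]}\,\nu(dv)+\frac LB+o(1)=\frac LB+o(1).
\]
The last step uses \eqref{a_lln} uniformly over the grid. On the other hand, $\E[\mathbf 1_{G_t}\rho(X)]=0$, and
\[
\tilde\nu(X)-\rho(X)=\frac{1}{2\rho(e^X)}\iint\big(X(v)-X(v')\big)\big(e^{X(v)}-e^{X(v')}\big)\,\rho(dv)\rho(dv')\ \ge0 .
\]
As $B$ is arbitrary, this non-negative quantity is $o_p(1)$. Moreover, $\rho(e^X)=O_p(1)$, and $X(v)=O_p(1)$ for $v\sim\rho$. Therefore $X(v)-X(v')=o_p(1)$ for independent draws from $\rho$, and so also for independent draws from $\nu^t$.

We now use the treated unit's own shock. By \textbf{A2}(b),
\[
x_{t[v]}\pm x_{t[v']}=A_\pm\eta_{t1}+B_\pm,\qquad A_\pm=\sigma_\epsilon\big\{(S^t_{[v]})^{-1/2}\pm(S^t_{[v']})^{-1/2}\big\},
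\]
where $A_\pm$ and $B_\pm$ are $O_p(1)$ and do not involve $\eta_{t1}$. Also $1/A_+=O_p(1)$. Thus $2\{X(v')-X(v)\}$ is a polynomial in $\eta_{t1}$, with quadratic coefficient $A_+A_-$ and linear coefficient $A_+B_-+A_-B_+$.

The variable $\eta_{t1}$ has mean zero, unit variance and a bounded density. So $\Pb(|\psi(\eta_{t1})|\le\varepsilon)\to0$ as $\varepsilon\to0$, uniformly over polynomials $\psi$ of degree at most two whose largest coefficient has absolute value one. Both coefficients above are therefore $o_p(1)$. This forces $A_-=o_p(1)$, and then $B_-=o_p(1)$.

It follows that $S^t_{[v]}-S^t_{[v']}=o_p(1)$ and $e_{t[v]}-e_{t[v']}=o_p(1)$. Now \eqref{a_transfer} and Step 5 give \eqref{a_single}.

\paragraph{Step 7: conclusion.}
Given $\w$, the posterior density of $v$ is proportional to $h(v)e^{-n\ell(v)/2}$, where
\begin{equation}\label{a_ell}
\ell(v)=\log v+\hat R/v,\qquad \ell'(v)=(v-\hat R)/v^2,\qquad \hat R=\hat R(\w).
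\end{equation}
Fix $\varepsilon\in(0,c)$, and take $v\in I$ with $|v-\hat R|>\varepsilon$. Moving $v$ toward $\hat R$ by an amount between $\varepsilon/4$ and $\varepsilon/2$ lowers $\ell$ by at least $\varepsilon^2/L$. By \textbf{B2}, the conditional density at $v$ is thus exponentially small in $n$, uniformly in $\w$. Hence $\Pi(v\in I,\ |v-\hat R|>\varepsilon)\to0$.

The remaining statements hold on $\mathcal E_c$. There $\Pi(v\notin I)=o_p(1)$. Since $\Var_{\mu_v}\hat R\le L/n$, it follows that $\mu_v(\hat R)-v=o_p(1)$ for $v\sim\nu$. By \eqref{a_key}, $S_v=|a_v|^2+o_p(1)$. Since $\Pi|\theta|^4\le L_0$, we also have $\theta(\bar\w)=\Pi(\theta)=\int a_v\,d\nu+o_p(1)$. Combining these facts with \eqref{a_single},
\[
a_v=\theta(\bar\w)+o_p(1),\qquad S_v=R(\bar\w)+o_p(1),\qquad v\sim\nu .
\]

Finally, let $\xi=\sum_{u>T_0}\omega_u\xi_u$. This vector is independent of the pre-treatment data and satisfies the conditions of Lemma \ref{lem_proj}. By \eqref{eq_error}, a draw from $Q$ minus $\hat\tau$ equals
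\[
\xi'(\theta-a_v)+\xi'\big(a_v-\theta(\bar\w)\big)-\sqrt v\,Z .
\]
The middle term is $o_p(1)$. By Step 2 and Lemma \ref{lem_proj}, the law of the first term given $v$ is within $o_p(1)$ of $N(0,S_v-v)$ in the bounded Lipschitz metric. Convolution with $N(0,v)$, $v\in I$, turns this into a total variation approximation, by Scheff\'e's lemma. So, given $v\sim\nu$, the law of the sum is within $o_p(1)$ of $N(0,R(\bar\w))$ in total variation. Averaging over $v$ proves the theorem. For $q$ targets on disjoint periods, apply Lemma \ref{lem_proj} with $q$ vectors. \hfill$\square$

\section{Proof of Lemma \ref{lem_fit}}

For statement 1, suppose $\hat R\ge2c$. The function $\ell$ in \eqref{a_ell} decreases on $(0,2c]$, and $\ell\le\ell(c)-1/L$ on $[5c/4,3c/2]$. Hence $\Pi(v<c\mid\w)\le Le^{-n/L}$ for every $\w$ in the support of $\pi$.

For statement 2, condition on all shocks except $\eta_{\cdot1}=(\eta_{t1})_{t\le n}$. The treated unit's pre-treatment outcome vector is $\sigma_\epsilon\eta_{\cdot1}+m$, with $m$ fixed. Let $P$ project onto the orthogonal complement of the donor series, so that $\tr P\ge\delta n$. Then $n\hat R_{\min}\ge|P(\sigma_\epsilon\eta_{\cdot1}+m)|^2$. This quantity has mean $\sigma_\epsilon^2\tr P+|Pm|^2$, and its variance is at most $L$ times its mean. Chebyshev's inequality gives the claim.

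For statement 3, let $m_j$ be $m$ minus the outcome vector of donor $j$. Each $m_j$ is independent of $\eta_{\cdot1}$ and has independent centered Gaussian entries of bounded variance. For $\w\in\Delta^J$,
\[
|r|\ge\frac{\eta_{\cdot1}'r}{|\eta_{\cdot1}|}\ge\sigma_\epsilon|\eta_{\cdot1}|-\max_j\frac{|\eta_{\cdot1}'m_j|}{|\eta_{\cdot1}|} .
\]
The maximum is $O_p(\sqrt{\log(J+1)})=o_p(\sqrt n)$. \hfill$\square$

\section{Proof of Corollary \ref{cor_cov}}

We have $1/K\le|\bar g|\le\sqrt{R(\bar\w)}=O_p(1)$. By Theorem \ref{thm_bvm}, on $\mathcal E_c$ the endpoints of the interval are $\hat\tau\pm z\sqrt{R(\bar\w)}+o_p(1)$. Given the pre-treatment data, the error \eqref{eq_error} is exactly $N(f'\bar b,|\bar g|^2)$ if the shocks are Gaussian. If $\max_t|\omega_t|\to0$, it is asymptotically so by Lyapunov's theorem. This gives the formula for $\mathcal C$ and statement 1.

Statement 2 rests on an inequality that also appears in \citet{kaplan2024}. We include a proof. Put $x=|\bar b|/\sqrt{R(\bar\w)}\in[0,1)$. Since $\mathcal C$ decreases in $|f'\bar b|$, and $|f'\bar b|\le|\bar b|$,
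\[
\mathcal C\ge\psi(x):=\Phi\Big(\frac{z-x}{\sqrt{1-x^2}}\Big)+\Phi\Big(\frac{z+x}{\sqrt{1-x^2}}\Big)-1,\qquad\psi(0)=1-\alpha .
\]
The derivative $\psi'(x)$ has the sign of $1+zx-(1-zx)e^{2zx/(1-x^2)}$. This is positive if $zx\ge1$. If $zx<1$, it is non-negative exactly when $\operatorname{artanh}(zx)\ge zx/(1-x^2)$. That inequality holds term by term in the power series, because $z^{2j}\ge3^j\ge2j+1$.

Statement 3 follows from $\big|f'\bar b+|\bar g|Z\big|\le\sqrt{|f|^2+Z^2}\,\sqrt{R(\bar\w)}$. \hfill$\square$

\section{Proof of Theorem \ref{thm_sharp}}

For $T_0\ge3$, the normalizing constant of the posterior is proportional to $\int_{\Delta^J}\hat R(\w)^{1-T_0/2}d\w$. It has finite expectation given the donors, so the posterior is almost surely proper.

\paragraph{Sufficiency.}
Suppose $T_0-J\to\infty$, and take any sequence $\Sigma\in\mathcal S_J$. Fix an integer $q\ge1$ and consider $q$ post-treatment periods, extending the panel if necessary. In this section $n=T_0+q$ and $k=n-2-(J-1)$, so $k\to\infty$.

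Let $y\in\R^n$ and $X\in\R^{n\times J}$ hold the untreated outcomes of the treated unit and the donors. Let $E$ consist of the last $q$ columns of $I_n$. Define
\[
M(x)=\int_{\Delta^J}|y-X\w+x|^{-(n-2)}\,d\w,\qquad x\in\R^n .
\]
Let $\boldsymbol\tau\in\R^q$ be the vector of true effects, $\tilde{\boldsymbol\tau}$ a posterior draw, and $\hat{\boldsymbol\tau}$ the posterior mean. Integrating out $\sigma^2$ shows that the posterior density of $\boldsymbol\tau-\tilde{\boldsymbol\tau}$ at $\zeta$ is proportional to $M(E\zeta)$.

The kernel $|x|^{-(n-2)}$ is the harmonic function familiar from \citet{stein1981}. So $M$ is harmonic outside the compact convex set $\mathcal K=X\Delta^J-y$. Almost surely $0\notin\mathcal K$, because $\mathcal K$ has dimension less than $n$ and $y$ has a density given $X$.

\medskip\noindent\textit{Step 1: a Hessian bound.} Outside $\mathcal K$, let $G=\nabla\log M$ and $H=\nabla^2\log M$. We claim that
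\begin{equation}\label{a_hess}
\tr H=-|G|^2,\qquad\|H\|_{op}\le|G|^2/k,\qquad|H|^2\le3|G|^4/k .
\end{equation}
The first identity is harmonicity. Apply (R4) to $|y-X\w+x|+\varepsilon$ and let $\varepsilon\downarrow0$. This shows that $M^{-1/k}$ is convex on $\R^n$, and hence $H\preceq GG'/k$.

For a lower bound, put $r=y-X\w+x$. Let $\langle\cdot\rangle$ average over $\w$ with weights proportional to $|r|^{-(n-2)}$, and put $\beta=(n-2)\langle|r|^{-2}\rangle$. Differentiation gives
\[
G=-(n-2)\big\langle r/|r|^2\big\rangle,\qquad H=-\beta I+n(n-2)\big\langle rr'/|r|^4\big\rangle-GG' .
\]
By Jensen's inequality, $H\succeq-\beta I$.

Let $r_0$ be the shortest residual, attained at $\w_0$. Convexity gives $r'r_0\ge|r_0|^2$ for all $\w$, so $|G|\ge\beta|r_0|$. Next, for $a\ge1$, substitute $\w=\w_0+a(\w'-\w_0)$ in the integral $M(x+(a-1)r_0)$. The new variable $\w'$ ranges over a subset of $\Delta^J$, so $M(x+(a-1)r_0)\le a^{-k}M(x)$. Differentiating at $a=1$ gives
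\begin{equation}\label{a_grad}
|G|\ge k/|r_0|=k/\operatorname{dist}(x,\mathcal K).
\end{equation}
Multiplying the two lower bounds on $|G|$ yields $\beta\le|G|^2/k$. This proves the operator norm bound.

Finally, $H$ has at most one positive eigenvalue. So the absolute values of its eigenvalues sum to at most $|G|^2(1+2/k)\le3|G|^2$. This gives the last part of \eqref{a_hess}.

\medskip\noindent\textit{Step 2: a quadratic expansion in random directions.} Fix the data, and rescale $\R^n$ so that $|G(0)|=1$. This preserves \eqref{a_hess} and \eqref{a_grad}. Let $B_u$ be a standard Brownian motion started at $0$, stopped when $|G(B_u)|$ reaches $2$. By \eqref{a_grad}, it cannot reach $\mathcal K$ before it is stopped. Since $\Delta G=\nabla\tr H=-2HG$, It\^o's formula gives
\[
dG(B_u)=H\,dB_u-HG\,du,\qquad d\log M(B_u)=G'dB_u-\tfrac12|G|^2du .
\]
Before stopping, $|H|^2\le48/k$ and $|HG|\le8/k$. By Doob's inequality, $G(B_u)-G(0)\to0$ in mean square, uniformly on bounded time intervals. In particular, the probability of stopping in such an interval tends to zero. Thus
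\[
\log M(B_u)-\log M(0)=G(0)'B_u-u/2+o_p(1),
\]
uniformly on bounded time intervals and uniformly in the data.

Fix $\zeta\in\R^q$. The time at which an unstopped Brownian motion first hits the sphere of radius $\sqrt n|\zeta|$ tends to $|\zeta|^2$ in probability, and the hitting point is uniform. So, for $x$ uniform on that sphere,
\[
\log M(x)-\log M(0)=G(0)'x-|\zeta|^2/2+o_p(1).
\]

Return to the original scale, and define
\[
s_q=\sqrt n/|G(0)|,\qquad \Xi=s_qE'G(0),\qquad \Lambda(\zeta)=M(s_qE\zeta)/M(0).
\]
The law of $(y,X)$ is unchanged if we multiply it on the left by $O'$, where $O$ is an independent, uniformly distributed orthogonal matrix. This operation preserves $s_q$ and replaces $E$ by $OE$ in the formulas above. Therefore $\Xi$ converges in law to $N(0,I_q)$, and for each fixed $\zeta$,
\begin{equation}\label{a_lan}
\log\Lambda(\zeta)=\Xi'\zeta-|\zeta|^2/2+o_p(1).
\end{equation}

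\medskip\noindent\textit{Step 3: total variation.} The function $\Psi=k(\Lambda^{-1/k}-1)$ is convex, with $\Psi(0)=0$. By \eqref{a_lan}, $\Psi(\zeta)+\Xi'\zeta\to|\zeta|^2/2$ in probability for each $\zeta$. For convex functions, such convergence is uniform on compact sets (\citet{pollard1991}).

Fix $A$ and consider the event $|\Xi|\le A$. Outside an event of vanishing probability, $\Psi(\zeta)\ge|\zeta|$ on the sphere $|\zeta|=2A+4$. By convexity, the same holds beyond that sphere. There, once $k\ge q+2$,
\[
\Lambda(\zeta)\le(1+|\zeta|/k)^{-k}\le\big(1+|\zeta|/(q+2)\big)^{-(q+2)} .
\]
Since $\Xi=O_p(1)$, it follows that
\[
\int(1+|\zeta|)\,\big|\Lambda(\zeta)-e^{\Xi'\zeta-|\zeta|^2/2}\big|\,d\zeta=o_p(1).
\]
Hence $(\boldsymbol\tau-\hat{\boldsymbol\tau})/s_q=\Xi+o_p(1)$. The posterior of $\tilde{\boldsymbol\tau}$ is also within $o_p(1)$ of $N(\hat{\boldsymbol\tau},s_q^2I_q)$ in total variation.

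\medskip\noindent\textit{Step 4: identifying the variance.} The first marginal of this posterior is $Q$, whatever the value of $q$. So $s_q/s_1\to1$ in probability. Given the pre-treatment data, $(\boldsymbol\tau-\hat{\boldsymbol\tau})/\sqrt{R(\bar\w)}$ is exactly $N(0,I_q)$. Now write
\[
\frac{R(\bar\w)}{s_1^2}=(1+o_p(1))\,\frac{|\boldsymbol\tau-\hat{\boldsymbol\tau}|^2/(qs_q^2)}{|\boldsymbol\tau-\hat{\boldsymbol\tau}|^2/(qR(\bar\w))} .
\]
The numerator and the denominator each converge in law to $\chi_q^2/q$. The left side does not depend on $q$, so letting $q\to\infty$ gives $R(\bar\w)/s_1^2\to1$ in probability. Since the sequence $\Sigma$ was arbitrary, the convergence is uniform.

\paragraph{Necessity.}
Suppose $T_0-J\le m$ along a subsequence, for a fixed integer $m\ge2$. Fix $(T_0,J)$ in this subsequence. Put $J'=\min(J,T_0-2)$, so that $2\le T_0-J'\le m$.

Let the donors be copies of $J'$ independent $N(0,A^2)$ series, each series used at least once. Let the treated outcome be the average of these $J'$ series plus independent $N(0,1)$ noise. The total weights $\w'\in\Delta^{J'}$ on the distinct series have a Dirichlet prior with parameters at least one. Its density is bounded, and it is positive and continuous at the barycenter $\w_0'$.

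Change variables to $A(\w'-\w_0')$ and let $A\to\infty$. By dominated convergence, the posterior converges in total variation to that of a Gaussian regression with $J'-1$ regressors and flat priors on the coefficients and on $\sigma^2$. Its predictive distribution is a shifted and scaled Student distribution with $T_0-J'-1\in\{1,\dots,m-1\}$ degrees of freedom.

Each of these finitely many Student distributions is at a positive total variation distance from the family of normal laws. The supremum in the theorem is therefore bounded away from zero along the subsequence. \hfill$\square$

\end{document}
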